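# Area-Constrained Total Variation Models and Planar Bisection in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary total variation energies can be minimized globally. Once the area of the foreground is prescribed, however, parametric methods in general give only a lower bound. On planar graphs the constrained problem contains minimum bisection, which has long been conjectured to be NP-hard.

We give a deterministic, exact algorithm that uses $2^{O(\log^{10} n)}$ operations on a planar graph with $n$ vertices. It allows arbitrary data terms, arbitrary nonnegative edge costs, and a fixed number of linear constraints with polynomially bounded integer coefficients. It solves:

(i) area-constrained segmentation with a planar neighborhood system,

(ii) minimum bisection in planar graphs, and

(iii) densest $k$-subgraph in planar graphs.

Hence none of these problems is NP-hard, unless all of NP can be solved in quasi-polynomial time. The result extends to graphs that exclude a fixed minor. The main idea is to replace the Lagrange multiplier, which need not exist, by a short list of local moves.

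## 1. Introduction

In the Chan-Vese model [5] with fixed gray levels, a segmentation minimizes the length of its boundary plus a linear data term. Strandmark, Kahl and Overgaard [20], extending a theorem of Chambolle [4], showed that a monotone one-parameter family of such problems can be solved by thresholding the solution of one convex problem. They also considered a constraint on the area of the foreground [20, Section 4.1]. There, thresholding solves only the Lagrangian dual, and they point out that a duality gap generally remains. This paper determines the constrained optimum itself, in the discrete setting.

Let $G=(V,E)$ be a graph with $n$ vertices. An *energy* on $G$ is a function of the foreground $S\subseteq V$ of the form

$$f(S)=f_0+\sum_{v\in S}g(v)+\sum_{\substack{uv\in E\\ u\in S,\ v\notin S}}c(u,v),\qquad c\ge 0. \tag{1}$$

The data term $g$ may have either sign, and $c$ need not be symmetric. Each vertex also has a *weight* $a(v)\in\mathbf Z^d$, and $a(S)=\sum_{v\in S}a(v)$. We want to evaluate

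$$m(A)=\min\{f(S) : a(S)=A\}. \tag{2}$$

For the area, $a\equiv1$, duality gives the lower convex envelope of $m$. This may carry no information. If $f_0=0$, $g\equiv0$ and $c\equiv1$, the envelope vanishes, while $m(n/2)$ is the bisection width of $G$.

Let $B\ge2$ be an upper bound on the number of distinct values of $a(S)$. We show that if $G$ is planar, all values of $m$ and the corresponding minimizers can be computed in $2^{O(\log^{10}(nB))}$ operations. For the area one can take $B=n+1$. Some dependence on $B$ is to be expected, since (2) contains the knapsack problem even when $G$ has no edges.

**Related work.** Minimum bisection is NP-hard in general graphs [10]. Papadimitriou and Sideri [16] gave a polynomial algorithm for grid graphs without holes, later improved in [8], and conjectured that the problem is NP-hard for planar graphs and for grids with holes. The conjecture is still used as a hardness assumption for total variation problems [2]. The complexity of planar densest $k$-subgraph was left open in [6, 13].

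To our knowledge, the best previous bound for exact bisection of arbitrary planar graphs is $2^{O(\sqrt n)}$, by dynamic programming over a tree decomposition [12]. Polynomial algorithms are known for planar graphs of logarithmic bisection width [3] and for planar quotient cuts [17]. The approximation scheme in [9] relaxes both the cost and the balance. In computer vision, Lim, Jung and Kohli [14] use parametric cuts to obtain approximate solutions under constraints on label counts.

Our main tool comes from learning theory. It is the halving argument with which Alon, Hanneke, Holzman and Moran [1] disambiguate partial concept classes. We combine it with a pigeonhole exchange of the kind used by Eisenbrand and Shmonin [7]. The new steps are to show that local moves around a constrained optimum form such a class, and to turn this into an algorithm for planar graphs.

## 2. Constrained Binary Problems

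In this section $G$ is an arbitrary graph. Two vertex sets are *separated* if they are disjoint and no edge joins them. We identify a connected component with its vertex set, and write $N(D)$ for the set of neighbors of $D$ outside $D$. Three properties follow directly from (1):

1. *Submodularity.* If $T\subseteq S$ and $D\cap S=\emptyset$, then $f(S\cup D)-f(S)\le f(T\cup D)-f(T)$.
2. *Locality.* The change $f(S\triangle D)-f(S)$ depends on $S$ only through $S\cap(D\cup N(D))$. In particular, when pairwise separated sets are flipped together, the changes add.
3. *Closure.* If $T\cap P=\emptyset$, then $Y\mapsto f(T\cup Y)$ is an energy on $G[P]$. Also, $Y\mapsto f(V\setminus Y)$ is an energy on $G$.

An addition, subtraction or comparison of costs or weights counts as one operation. For rational data, the bit complexity is larger by a factor polynomial in the input length.

To remove ties, number the vertices and add $2^i\varepsilon$ to $g(v_i)$, where $\varepsilon>0$ is a formal infinitesimal. From now on $f$ is injective, and so are all energies derived from it by closure. We call $S^*$ an *optimum* if it minimizes $f$ among the sets of weight $a(S^*)$.

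A *candidate* is a pair $\kappa=(T,P)$ of disjoint vertex sets with $P\neq\emptyset$. It stands for the assertion "if $T$ is foreground, then so is $P$". Relative to an optimum $S^*$, the candidate is

- *exact* if $T\subseteq S^*$ and $P$ is a component of $G[S^*\setminus T]$;
- *false* if $T\subseteq S^*$ and $P\not\subseteq S^*$.

A candidate may be neither. Two candidates are separated if their sets $P$ are. The *profile* of $\kappa$ is

$$\gamma(\kappa,j)=\max\bigl\{f(T\cup P)-f(T\cup(P\setminus D)) : \emptyset\ne D\subseteq P,\ a(D)=j\bigr\}, \tag{3}$$

defined for those $j$ for which such a $D$ exists. The profile does not depend on $S^*$. It measures both the gain from shrinking an exact candidate and, from above, the cost of completing a false one.

**Lemma 2.1.** *Let $S^*$ be an optimum. Let $\kappa_i=(T_i,P_i)$, $i\in I^+\cup I^-$, be a nonempty family of pairwise separated candidates, exact for $i\in I^+$ and false for $i\in I^-$. For $i\in I^+$, let $j_i$ be any weight at which the profile of $\kappa_i$ is defined. For $i\in I^-$, let $j_i=a(P_i\setminus S^*)$. Then*

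$$\sum_{I^-}j_i=\sum_{I^+}j_i\quad\Longrightarrow\quad\sum_{I^-}\gamma(\kappa_i,j_i)>\sum_{I^+}\gamma(\kappa_i,j_i). \tag{4}$$

*Proof.* For $i\in I^+$, let $D_i$ attain the maximum in (3). The sets $S^*$ and $T_i\cup P_i$ agree on $P_i\cup N(P_i)$, so locality gives

$$f(S^*\setminus D_i)-f(S^*)=-\gamma(\kappa_i,j_i).$$

For $i\in I^-$, let $D_i=P_i\setminus S^*$, which is nonempty. Since $T_i\cup(P_i\setminus D_i)\subseteq S^*$, submodularity gives

$$f(S^*\cup D_i)-f(S^*)\le f(T_i\cup P_i)-f(T_i\cup(P_i\setminus D_i))\le\gamma(\kappa_i,j_i).$$

Flip all the $D_i$ in $S^*$ to obtain $S'\ne S^*$. If the two sums of weights agree, then $a(S')=a(S^*)$, and so $f(S')>f(S^*)$. The $D_i$ are pairwise separated, so the changes add, which proves (4). □

The next theorem separates exact candidates from false ones without knowledge of $S^*$.

**Theorem 2.2.** *Let $\mathcal L$ be a list of $M\ge1$ candidates with known profiles, and let $R=2^{O(\log B\,\log^2(MB))}$. In $R\,n^{O(1)}$ operations one can compute at most $R$ sublists of $\mathcal L$ with the following property. For every optimum $S^*$ and every family $\mathcal E\subseteq\mathcal L$ of pairwise separated exact candidates, one of the sublists contains $\mathcal E$ and contains no false candidate.*

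*Proof.* An *item* is a pair $u=(\kappa,j)$ with $\kappa\in\mathcal L$ and $\gamma(\kappa,j)$ defined. There are at most $MB$ items. Each has two signed versions, $u^+$ and $u^-$. Call a set $K$ of signed items *admissible* if:

- (a) no candidate occurs in $K$ with both signs;
- (b) any two distinct candidates that occur with sign $+$ are separated;
- (c) every nonempty subset of $K$ whose items belong to distinct, pairwise separated candidates satisfies (4), with $I^+$ and $I^-$ given by the signs.

Admissibility can be tested from the list and the profiles, and it is inherited by subsets. A set $Z$ of unsigned items is *free over $K$* if adding $Z$ to $K$ gives an admissible set for every choice of signs on $Z$. Let $\varphi(K)$ be the number of sets that are free over $K$. If $K$ is admissible, the empty set is free, so $\varphi(K)\ge1$.

*Step 1: free sets are small.* Let $Z$ be free over some $K$. By (a), its items belong to distinct candidates. Giving all of them the sign $+$ shows, by (b), that these candidates are pairwise separated. The sum of the weights $j$ over any subset of $Z$ is therefore the weight of a subset of $V$, and takes at most $B$ values.

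Suppose $2^{|Z|}>B$. Then two different subsets of $Z$ have the same sum. Removing their common part gives disjoint sets $Z_1,Z_2$ with equal sums, not both empty. Give $Z_1$ the sign $-$ and $Z_2$ the sign $+$. Then (c) yields $\sum_{Z_1}\gamma>\sum_{Z_2}\gamma$. The opposite signs yield the opposite inequality, a contradiction. Hence

$$|Z|\le z:=\lfloor\log_2B\rfloor,\qquad \varphi(\emptyset)\le(MB+1)^z. \tag{5}$$

*Step 2: halving.* For every $K$ and every item $u$,

$$\varphi(K\cup\{u^+\})+\varphi(K\cup\{u^-\})\le\varphi(K). \tag{6}$$

Indeed, a set $Z$ counted on the left is free over $K$, and by (a) it does not contain $u$. If it is counted twice, then $Z\cup\{u\}$ is also free over $K$.

Call a signed item $x$ *expected by $K$* if $\varphi(K\cup\{x\})>\varphi(K)/2$. By (6), $u^+$ and $u^-$ are never both expected. Let $\mathcal L_K$ consist of the candidates all of whose items are expected with sign $+$. We output $\mathcal L_K$ for every admissible $K$ with

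$$|K|\le q:=\lfloor z\log_2(MB+1)\rfloor .$$

There are at most $(2MB+1)^q$ such sets. By (5), a value of $\varphi$ is found by trying at most $(MB+1)^z$ sets $Z$, at most $2^z$ sign patterns for each, and at most $2^{q+z+1}$ subsets in (c). This gives the stated bounds.

*Step 3: one output is correct.* Fix $S^*$ and $\mathcal E$. Let $\Lambda$ contain all items of members of $\mathcal E$ with sign $+$. For every false candidate $\kappa=(T,P)$ in $\mathcal L$, let it also contain $(\kappa,a(P\setminus S^*))$ with sign $-$. Then $\Lambda$ is admissible: (a) holds because no candidate is both exact and false, (b) holds by assumption, and (c) is Lemma 2.1.

Start with $K=\emptyset$. As long as some element of $\Lambda$ is not expected by $K$, add it to $K$. Each addition at least halves $\varphi(K)$, and $\varphi(K)\ge1$ because $K\subseteq\Lambda$. By (5), the process stops after at most $q$ additions.

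Now all of $\Lambda$ is expected by $K$, so $\mathcal E\subseteq\mathcal L_K$. Every false candidate has an item that is expected with sign $-$, and hence not with sign $+$. It therefore does not belong to $\mathcal L_K$. □

**Remark 2.3.** The potential $\varphi$ and inequality (6) are taken from [1]. Condition (b) is reminiscent of the clique versus independent set problem of Yannakakis [21]. It allows the false candidates to overlap in any way.

**Remark 2.4.** The set $K$ does the work of a Lagrange multiplier. If $S^*$ is the unique minimizer of $f(S)-s\cdot a(S)$, a correct sublist consists of the candidates with $\gamma(\kappa,j)<s\cdot j$ for all $j$. Theorem 2.2 also applies when no such $s$ exists.

## 3. Planar Graphs

We now prove the main result.

**Theorem 3.1.** *Let $f$ be an energy on a planar graph with $n$ vertices, and suppose that $a(S)$ takes at most $B$ values. A deterministic algorithm computes $m(A)$ and a minimizer for every attainable $A$ in $2^{O(\log^{10}(nB))}$ operations.*

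The algorithm branches over the sublists produced by Theorem 2.2. We call this step a *selection*. All branches are explored, so it is enough that each optimum is found on one of them. Throughout, put

$$L=\lfloor\log_2n\rfloor+1,\qquad k=71L.$$

We use two standard facts about treewidth.

- **(F1)** Every tree decomposition of a graph has a bag whose removal leaves components with at most half of the vertices each. If the treewidth is less than $k$, removing $k$ vertices therefore suffices.
- **(F2)** A connected planar graph of radius $r$ has treewidth at most $3r+1$ [18].

### 3.1. Recovering Thin Components

Suppose that the vertices of a graph are partitioned into paths. A *run* is the vertex set of a subpath of one of them. Every vertex set $X$ is partitioned into its maximal runs. We call $X$ *thin* if contracting these runs in the subgraph induced by $X$ gives a graph of treewidth less than $k$. A thin set may have large treewidth. What matters is that it has balanced separators with short descriptions.

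**Lemma 3.2.** *Let $f$ be an energy on a graph $G$ with at most $n$ vertices, partitioned into paths. There is a procedure with the following property. For every optimum $S^*$, some branch returns a set $C\subseteq S^*$ that contains every thin component of $G[S^*]$ with at most $n/2$ vertices. Each branch makes at most $L$ selections, on lists of $2^{O(L^3)}$ candidates $(T,P)$ with $|P|\le n/2$.*

*Proof.* Let $\mathcal S_r$ be the family of unions of at most $r$ runs, including the empty union. It has at most $(n^2+1)^r$ members. The procedure builds vertex sets $C_i(T)$ for $T\in\mathcal S_{ik}$. It starts with $C_L\equiv\emptyset$ and does the following for $i=L-1,\dots,0$:

1. For all $T\in\mathcal S_{ik}$ and $Q\in\mathcal S_k$, form the set
$$W=\bigl(Q\cup C_{i+1}(T\cup Q)\bigr)\setminus T. \tag{7}$$
Put $(T,P)$ on the list $\mathcal L_i$ for every component $P$ of $G[W]$ with $|P|\le n/2$.
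2. Make a selection from $\mathcal L_i$, unless it is empty.
3. Let $C_i(T)$ be the union of the sets $P$ for which $(T,P)$ was selected.

It returns $C_0(\emptyset)$. Each list has at most $n(n^2+1)^{Lk}=2^{O(L^3)}$ members.

For the analysis, fix $S^*$. We define certain candidates, called *pieces*. The pieces of depth 0 are the pairs $(\emptyset,X)$, where $X$ is a thin component of $G[S^*]$ with $|X|\le n/2$. Suppose $(T,P)$ is a piece of depth $i$, with $P$ a union of maximal runs of such an $X$. By (F1), there is a union $Q\subseteq P$ of at most $k$ of these runs such that every component $P'$ of $G[P\setminus Q]$ has at most half as many runs as $P$. Fix such a $Q$. The pairs $(T\cup Q,P')$ are pieces of depth $i+1$.

By induction, the pieces of depth $i$ are exact and pairwise separated, and have $T\in\mathcal S_{ik}$. There are no pieces of depth $L$, since $n/2^L<1$.

We claim that on some branch the following hold for every $i$:

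- (i) $C_i(T)\subseteq S^*$ whenever $T\in\mathcal S_{ik}$ and $T\subseteq S^*$;
- (ii) $P\subseteq C_i(T)$ for every piece $(T,P)$ of depth $i$.

Both are trivial for $i=L$. Assume them for $i+1$, and let $(T,P)$ be a piece of depth $i$ with separator $Q$. By (i), the set $W$ in (7) lies in $S^*\setminus T$. By (ii), it contains $P$. Since $P$ is a component of $G[S^*\setminus T]$, it is also a component of $G[W]$.

Thus all pieces of depth $i$ are on the list $\mathcal L_i$. By Theorem 2.2, some selection keeps all of them and keeps no false candidate. The former gives (ii) and the latter gives (i). The case $i=0$ proves the lemma. □

### 3.2. Obtaining Thin Components

We use the heavy paths of Sleator and Tarjan [19]. Choose a rooted spanning tree in each component of a graph. Join each non-leaf vertex to one child with the largest subtree, and call the other tree edges *light*. This partitions the vertices into paths. The subtree size at least doubles when one moves up a light edge, so a path to the root contains at most $L-1$ light edges.

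Now let $G$ be planar and fix $S^*$. A *region* is a component of $G[S^*]$ or of $G[V\setminus S^*]$. Let $V'\subseteq V$ be a set of vertices whose labels are still undecided. A region is *open* if it meets $V'$.

**Lemma 3.3.** *Partition $G[V']$ into heavy paths. If an open region $X$ is adjacent to at most seven other open regions, then every component $X'$ of $G[X\cap V']$ is thin.*

*Proof.* Let $Y_1,\dots,Y_l$, with $l\le7$, be the open regions other than $X$ that are adjacent to $X'$. In $G[X'\cup Y_1\cup\dots\cup Y_l]$, contract every $Y_i$ and every maximal run of $X'$. The result $H$ is connected. It is a minor of $G$, hence planar.

The set $X'$ lies in one tree of the spanning forest. Mark the vertices $Y_i$ of $H$. If the root of that tree lies in $X'$, mark its run as well.

Follow the tree path from any vertex of $X'$ towards the root. While it stays in $X'$, it visits at most $L$ maximal runs. If it leaves $X'$, it enters a vertex of $V'\setminus X$, which belongs to some $Y_i$. So every vertex of $H$ is within distance $L$ of one of at most eight marked vertices.

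A shortest path contains at most $2L+1$ vertices from any ball of radius $L$. The diameter of $H$ is therefore at most $8(2L+1)-1$. By (F2), its treewidth is at most $48L+22<k$. Deleting the $Y_i$ does not increase the treewidth. □

### 3.3. Global Optimization

*Proof of Theorem 3.1.* Instances with $n\le1$ are solved directly. Otherwise, each branch maintains sets $F_1$ and $F_0$ of vertices declared foreground and background, initially empty. It performs $L$ rounds of the following steps:

1. Let $V'=V\setminus(F_0\cup F_1)$ and partition $G[V']$ into heavy paths.
2. Apply Lemma 3.2 to the energy $f'(Y)=f(F_1\cup Y)$ on $G[V']$, obtaining $C^1$.
3. Apply Lemma 3.2 to the energy $Y\mapsto f'(V'\setminus Y)$, obtaining $C^0$.
4. If $C^0$ and $C^1$ intersect, abandon the branch. Otherwise add $C^1$ to $F_1$ and $C^0$ to $F_0$.

The branch then records the two sets $F_1$ and $V\setminus F_0$. For each weight $A$, the algorithm returns the best set of that weight recorded on any branch.

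Profiles are computed recursively. Let $(T,P)$ be a candidate for the energy $\tilde f$ in step 2 or 3. For each $v\in P$, solve the instance $Y\mapsto\tilde f(T\cup Y)$ on the planar graph $G[P\setminus\{v\}]$. This gives the least energy of a proper subset of $P$ of each weight, which determines (3). These instances have fewer than $n/2$ vertices and at most $B$ subset weights. By induction on $n$, all profiles are correct.

*Correctness.* Fix an optimum $S^*$. We follow a branch on which $F_1\subseteq S^*$ and $F_0\cap S^*=\emptyset$. When this holds at the start of a round, $S^*\cap V'$ is an optimum for the energy in step 2, and $V'\setminus S^*$ is an optimum for the energy in step 3. The branches given by Lemma 3.2 then preserve the condition.

Call a region *small* if it has at most $n/2$ vertices. At most one region is not small. For any region $X$, the components of $G[X\cap V']$ are components of $G[S^*\cap V']$ or of $G[V'\setminus S^*]$. So by Lemmas 3.2 and 3.3, every small open region with at most seven open neighbors is completely decided in the round.

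Suppose that $r\ge1$ small regions are open at the start of a round. The adjacency graph of all open regions is simple, planar and bipartite, with at most $r+1$ vertices. Its degrees therefore sum to less than $4(r+1)$. Fewer than $(r+1)/2$ of its vertices, that is, at most $r/2$, have degree eight or more. So the round at least halves $r$.

After $L$ rounds no small region is open. All undecided vertices then lie in a single region, and $S^*$ is one of the two recorded sets.

*Running time.* Put $\ell=\log_2(nB)$. Every list has $\log(MB)=O(\ell^3)$, so by Theorem 2.2 a selection has $2^{O(\ell^7)}$ outcomes. A branch makes at most $2L^2$ selections. The branching tree thus has $2^{O(\ell^9)}$ nodes, and the same bound holds for the work and for the number of recursive calls. The recursion has depth at most $L$, which gives $2^{O(\ell^{10})}$ operations in total. □

## 4. Constrained Segmentation

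Let $\theta$ be the indicator function of $S$ on a rectangular grid of $n$ pixels. The weighted 4-neighbor perimeter has the form (1) on a planar graph. So does the isotropic forward-difference discretization used in [20], because for $x,y,z\in\{0,1\}$,

$$\sqrt{(y-x)^2+(z-x)^2}=\frac{|y-x|+|z-x|}{\sqrt2}+\Bigl(1-\frac1{\sqrt2}\Bigr)|y-z|. \tag{8}$$

The last term adds one diagonal to each grid cell, which preserves planarity. Let $J$ be either discretization.

**Corollary 4.1.** *Let $\lambda\ge0$, let $d$ be fixed, and let the entries of $a(v)\in\mathbf Z^d$ be bounded by a polynomial in $n$. For any $g$ and any $\Phi:\mathbf Z^d\to\mathbf R\cup\{+\infty\}$, the problem*

$$\underset{\theta\text{ binary}}{\text{minimize}}\quad\lambda J(\theta)+\sum_v\theta(v)g(v)+\Phi\Bigl(\sum_v\theta(v)a(v)\Bigr) \tag{9}$$

*can be solved exactly with $2^{O(\log^{10}n)}$ operations and polynomially many evaluations of $\Phi$.*

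*Proof.* Here $B$ is polynomial in $n$. Compute $m$ by Theorem 3.1 and minimize $m(A)+\Phi(A)$. □

The area-constrained problem of [20] is the case $a\equiv1$, with $\Phi=+\infty$ below the required area and $\Phi=0$ otherwise. The image $I$ may then have arbitrary real values. If $I$ has polynomially bounded integer values, the two gray levels can be optimized together with the constrained segmentation. Take $a=(1,I)$ and include in $\Phi$ the infimum of the data term over the gray levels.

### 4.1. Bisection and Dense Subgraphs

**Corollary 4.2.** *In planar graphs with nonnegative edge costs, a minimum bisection and a densest subgraph on any prescribed number of vertices can be found in $2^{O(\log^{10}n)}$ operations. For rational costs, neither problem is NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\log^{O(1)}n})$.*

*Proof.* Take $a\equiv1$. For bisection, let $f$ be the cost of the cut. For dense subgraphs, add the data term $g(v)=-\sum_{u}c(v,u)$. Then $f(S)$ is $-2$ times the total cost of the edges inside $S$. Finally, a polynomial-time reduction followed by a quasi-polynomial algorithm takes quasi-polynomial time. □

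In particular, the hardness conjecture of [16] is false if the exponential time hypothesis holds.

**Remark 4.3.** The neighborhood system matters. With weighted 8-neighborhoods, prescribing the area is NP-hard, by a standard embedding. Take a graph with an even number $p$ of vertices. Partition a $p\times(p+1)$ grid into $p$ wires running from left to right. Between columns $t$ and $t+1$, exchange the wires in rows $i$ and $i+1$ for all $i\equiv t\pmod 2$. These $p$ rounds reverse the order of the wires, so any two wires touch. Give cost $p^2$ to the edges along wires. For each edge of the given graph, give cost 1 to one grid edge between the corresponding wires, and give cost 0 to all remaining edges. The optimal sets of area $p(p+1)/2$ correspond to the minimum bisections.

## 5. Graphs with an Excluded Minor

The only consequences of planarity used above are that minors of $G$ are sparse and satisfy (F2). The following theorem of Grohe [11] supplies a substitute. The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighboring bag made into a clique.

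> For every graph $H$ there is a constant $\alpha$ such that every graph without an $H$ minor has a tree decomposition, computable in polynomial time, with the following property. From each torso one can delete at most $\alpha$ vertices so that every connected minor of radius $r\ge1$ of the remaining graph has treewidth at most $\alpha r$.

**Theorem 5.1.** *For every fixed graph $H$, Theorem 3.1 holds for graphs without an $H$ minor, with the implied constant depending on $H$.*

*Proof.* By (F1), choose a bag $\beta$ such that each component of $G-\beta$ has at most $n/2$ vertices. Call these components *pockets*. The neighbors of a pocket form a clique in the torso, so there are at most $2\alpha+1$ of them. For every pocket, every labeling of its neighbors and every weight, compute recursively the best labeling of the pocket, and store it. By locality, the restriction of any optimum $S^*$ to a pocket is a stored labeling.

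Branch over the at most $\alpha$ deleted vertices of the torso and over their labels, and fix them. Let $\Gamma$ be the rest of the torso. Let $G^+$ be $G$ without these vertices and with the edges of $\Gamma$ added at cost zero. Define regions in $G^+$. A path through a pocket can be shortcut by an edge of $\Gamma$, so

$$\text{a connected set in }G^+\text{ meets }\Gamma\text{ in a connected or empty set.} \tag{10}$$

In particular, the nonempty traces of regions on $\Gamma$ are exactly the regions of $\Gamma$.

Run the rounds of Section 3.3 on $G^+$, but declare only vertices of $\Gamma$. A region is now open if it has an undecided vertex in $\Gamma$. Heavy paths, runs and adjacency of regions are taken in $\Gamma$.

Minors of $\Gamma$ have no clique on $\alpha+2$ vertices, so by Mader's theorem [15] their average degree is bounded. Hence there is a constant $\Delta$ such that fewer than half of the open regions have more than $\Delta$ open neighbors. The proof of Lemma 3.3 applies to $\Gamma$, with $\Delta$ in place of seven and $k=\alpha(\Delta+1)(2L+1)+1$.

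Lemma 3.2 needs two changes. Use $L+1$ levels instead of $L$. Also add to each list $\mathcal L_i$ all pairs $(T,P)$ where $T\in\mathcal S_{ik}$ and $P$ is a component, of the color being recovered, of a stored pocket labeling. We still have $\log(MB)=O(\ell^3)$.

In the analysis, the pieces of depth 0 come from the components with at most $n/2$ vertices whose trace on $\Gamma$ is nonempty and thin. A piece that meets $\Gamma$ is split by applying (F1) to its contracted trace. By (10), each child has at most half as many runs. A piece that misses $\Gamma$ is not split. It is a component of a stored labeling, so it is on the list. There are no pieces of depth $L+1$, and the induction for (i) and (ii) is unchanged. The recursive calls for profiles may omit the added edges, so their graphs have no $H$ minor.

As before, after $L$ rounds the undecided vertices of $\Gamma$ all have the same label on the correct branch. Try both labels. With $\beta$ fixed, the pockets contribute additively, and dynamic programming over the weights gives the best completion for every $A$. The operation count is that of Section 3.3. □

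## 6. Conclusion

An area constraint creates a duality gap in binary total variation models. On planar graphs it nevertheless leaves them solvable in quasi-polynomial time. The proof has two parts:

1. On any graph, a short list of signed items distinguishes separated pieces of a constrained optimum from all false candidates.
2. On planar graphs, and more generally under an excluded minor, the optimum can be assembled with $O(\log^2 n)$ such selections and recursive calls of half the size.

The exponent has not been optimized, and the algorithm is not practical as it stands. Whether area-constrained segmentation and planar bisection can be solved in polynomial time remains open.
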